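\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Mm}{\mathfrak M}
\newcommand{\Mo}{\mathfrak M_{\mathrm{obl}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive outliers can square the sample complexity of heavy-tailed
mean estimation under star-shaped constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a mean in a known star-shaped set $K$ from $N$
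observations with covariance at most $\sigma^2I$. When $N$ exceeds the local
entropy of $K$, a fraction $\varepsilon$ of adversarial outliers is known to add
only $O(\varepsilon\sigma^2)$ to the minimax rate. We show that this fails
polynomially for smaller $N$, and we determine the worst-case cost. All
guarantees below hold with probability $9/10$.

For every large $m$ we construct a star-shaped set of diameter $d$, in dimension
polynomial in $m$, for which $O(m)$ observations give squared error
$O(d^2/m^4)$, even under a small constant level of Huber or total variation
contamination. Yet an adversary who inspects the sample and replaces $k\le m^2$
points forces squared error of order $d^2$ until $N$ is of order $m\sqrt k$. A
constant fraction of such outliers therefore squares the sample complexity. The
same happens for a symmetric convex polytope in dimension
$\exp(O(m^2\log m))$, with an arbitrarily large constant gap in the error.

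Conversely, let $K$ be any star-shaped set. A squared error attainable from $m$
clean observations remains attainable, up to a constant factor and an additive
$O(\varepsilon\sigma^2)$, from $O(m)$ observations under total variation
contamination of small level $\varepsilon$, and from $O(m\sqrt k+k)$
observations with $k=\varepsilon N$ adaptive outliers.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Setting}

Let $K\subseteq\R^n$ be a known star-shaped set of diameter $d\le\infty$, and let
$\sigma>0$ be known. Write $\mathcal P(K,\sigma)$ for the class of all laws whose
mean $\mu$ lies in $K$ and whose covariance is at most $\sigma^2I$. We compare
two kinds of contamination.

\begin{definition}
Let $P\in\mathcal P(K,\sigma)$.
\begin{itemize}
\item Under \emph{adaptive contamination} with budget $k$, an adversary who
knows $P$ and the estimator sees $N$ independent draws from $P$ and replaces at
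most $k$ of them.
\item Under \emph{oblivious contamination} of level $\varepsilon$, the data are
$N$ independent draws from a law $Q$ with $\TV(P,Q)\le\varepsilon$. This includes
Huber's model \cite{huber}.
\end{itemize}
\end{definition}

The minimax rate under adaptive contamination is
\[
\Mm(N,k):=\inf\Big\{\delta^2:\ \text{some }\hat\mu\text{ has }
\sup_{P,\ \text{adversary}}\P(\|\hat\mu-\mu\|>\delta)\le\tfrac1{10}\Big\}.
\]
Estimators may be randomized. We define $\Mo(N,\varepsilon)$ in the same way
under oblivious contamination, and write $\Mm(N):=\Mm(N,0)=\Mo(N,0)$ for the
clean rate. We use a quantile of the loss because, for unbounded $K$, the
expected loss is infinite under oblivious contamination. Remark~\ref{rem:exp}
treats the expected loss.

Peng, Prasadan and Neykov \cite{ppn} proved that, for $\varepsilon=k/N$ below a
constant, the minimax expected squared loss is of order
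\begin{equation}\label{eq:ppn}
\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2 .
\end{equation}
Here $\delta^{*2}$ is the clean rate, given by a local entropy equation. In
\eqref{eq:ppn} the outliers and the geometry of $K$ do not interact. The proof
requires $N$ to dominate the local entropy of $K$ at all scales, which means
$N\gtrsim n$ as soon as $K$ has an interior point.

We ask what outliers cost when this requirement is dropped. Suppose that $m$
clean observations give a certain accuracy. Up to constants and the term
$\varepsilon\sigma^2$, oblivious contamination of small level costs nothing,
whereas $k$ adaptive outliers can be handled with $m\sqrt k+k$ observations
(Theorem~\ref{thm:upper}). Our main results, Theorems~\ref{thm:star} and
\ref{thm:convex}, show that the factor $\sqrt k$ is necessary for some $K$.

\subsection{Related Work}

Without a constraint, the rate is $\sigma^2(n/N+\varepsilon)$ under both kinds of
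contamination \cite{lm,dkp}. For Gaussian noise and star-shaped $K$, the clean
rate and the contamination term separate at every sample size \cite{pn}; see
\cite{pengneykov} for contamination near the breakdown point. With only two
moments and few observations, the clean rate can exceed the Gaussian rate. This
was shown for sparse vectors in \cite{ccnt} and for $\ell_p$ losses in
\cite{achlz}. Those results concern heavy tails without contamination. The
effect studied here needs both heavy tails and an adaptive adversary.

The comparison of adaptive and oblivious adversaries was initiated in
\cite{blmt}. Blanc and Valiant \cite{bv} proved that they are equivalent up to a
fourth power in the sample size, with a further factor polylogarithmic in the
domain size that is not needed for deletions. Separations are known for Gaussian
mean testing \cite{chlln}, for distribution learning \cite{lbk}, and for
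estimating the support size of a uniform distribution \cite{bv}. The last is
quadratic up to logarithms, and the idea of an adversary who deletes birthday
collisions is taken from that example. Cherapanamjeri and Lee \cite{cl} separate
heavy-tailed from adversarial estimation at the level of black-box reductions.
We know of no earlier separation between the adaptive and oblivious minimax rates
for mean estimation under a covariance bound.

The obstacle to such a separation is that we cannot choose the noise. The clean
estimator must succeed for \emph{every} law with bounded covariance, including
laws designed to produce no useful collisions. Our main contribution is a
geometry that forces all of these laws to produce them. It uses restrictions of
polynomials to subspaces, as in locally decodable codes \cite{yekhanin}, and a
second moment argument in the style of the Johnson bound.

The upper bounds combine known tools. Running a clean estimator on all subsamples
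and then selecting among the outputs is the method of \cite{bbkl}. The selection
is a tournament \cite{lecam,birge,ppn}. Lemma~\ref{lem:list} uses correlation
rounding \cite{rt}, which was applied to adaptive adversaries in \cite{bv}.
Gaussian smoothing is also used in \cite{ppn}.

\subsection{Organization of the Paper}

Section~\ref{sec:lower} states the two separations.
Section~\ref{sec:framework} develops the framework behind them, and
Section~\ref{sec:examples} supplies its two algebraic instances.
Section~\ref{sec:upper} gives the matching upper bounds, and
Section~\ref{sec:discussion} lists open questions. The proofs are in the
appendices.

\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball,
$[n]=\{1,\dots,n\}$, and $\F_q$ for the field with $q$ elements. The constants
$c,C>0$, and those implicit in $\lesssim$, are universal. A \emph{form} is a
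homogeneous polynomial, possibly zero.

A set $K$ is \emph{star-shaped} if, after a translation, $tK\subseteq K$ for all
$t\in[0,1]$. We always make this translation. It has the following consequence,
which we call \emph{rescaling}. If $\hat\mu$ has error at most $\delta$ with a
given probability on $\mathcal P(K,\sigma)$, and $u\ge1$, then
$u\hat\mu(\cdot/u)$ has error at most $u\delta$ with the same probability on
$\mathcal P(K,u\sigma)$.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Separation in Polynomial Dimension]\label{thm:star}
For every $\sigma>0$ and every sufficiently large integer $m$, there is a compact
star-shaped set $K\subset\R^n$, with $n\le m^{401}$ and diameter
$d\ge m^2\sigma$, such that:
\begin{enumerate}
\item[(a)] $\Mo(N,\varepsilon)\le Cd^2/m^4$ whenever $N\ge Cm$ and
$0\le\varepsilon\le c$;
\item[(b)] $\Mm(N,k)\ge d^2/36$ whenever $1\le k\le m^2$ and $N\le m\sqrt k/5$;
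\item[(c)] $\Mm(N,k)\le Cd^2/m^4$ whenever $1\le k\le m^2$ and $N\ge Cm\sqrt k$.
\end{enumerate}
\end{theorem}

Fix $\varepsilon\in(0,c]$, let $m$ be large, and take
$k=\lfloor\varepsilon N\rfloor$. Throughout the range
$Cm\le N\le\varepsilon m^2/50$, the adaptive rate exceeds both the oblivious rate
and $\sigma^2$ by a factor polynomial in the dimension.

Convexity does not prevent the loss in sample size.

\begin{theorem}[Separation for a Convex Set]\label{thm:convex}
For every $\sigma>0$ and every sufficiently large integer $m$, there is a
centrally symmetric convex polytope $K\subset\R^n$, with
$\log n\le Cm^2\log m$ and diameter $d\ge m^2\sigma$, such that:
\begin{enumerate}
\item[(a)] for each integer $2\le L\le m$, we have
$\Mo(N,\varepsilon)\le Cd^2/L$ whenever $N\ge Cm\log L$ and
$0\le\varepsilon\le c$;
\item[(b)] $\Mm(N,k)\ge d^2/16$ whenever $1\le k\le m^2$ and $N\le m\sqrt k/5$.
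\end{enumerate}
\end{theorem}

\begin{remark}[Expected Loss]\label{rem:exp}
Theorem~\ref{thm:star} also separates the expected losses considered in
\cite{ppn}. By Markov's inequality, (b) gives expected squared loss
$\gtrsim d^2$. With clean data, run the estimator from (a) on $C\log m$ disjoint
samples, and output a point of $K$ that is within $Cd/m^2$ of a majority of the
results (any point of $K$ if there is none). This uses $O(m\log m)$ observations
and has expected squared loss $O(d^2/m^4)$. So below the entropy threshold the
risk need not be the maximum of the clean risk and $\varepsilon\sigma^2$, even if
constant factors in $N$ are ignored.
\end{remark}

\section{Framework for the Lower Bounds}\label{sec:framework}

We set $\sigma=1$. The mean will encode an element $f$ of a finite group, and a
\emph{view} of $f$ will be its coset modulo one of a given family of subgroups.
The encoding has two properties. For one noise law, each observation discloses a
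single random view and nothing more. For every noise law, a typical observation
discloses at least one view, up to a short list.

\subsection{View Systems and Their Embedding}

\begin{definition}[View System]
A view system consists of a finite abelian group $G$, a set $V$ of $D$ views with
subgroups $G_v\subseteq G$, a coloring $V\to[M]$, and a random pair $(Z,V_Z)$
called the probe. Here $Z$ is a subgroup of $G$, $V_Z\subseteq V$, and
$G_v\subseteq Z$ for all $v\in V_Z$. For some $0<p\le\beta\le1$ we require:
\begin{enumerate}
\item[(V1)] $|V_Z|=pD$ always, $\P(v\in V_Z)=p$ for all $v$, and
$\P(v,v'\in V_Z)\le p^2$ for $v\ne v'$;
\item[(V2)] every nonzero $\Delta\in G$ lies in $G_v$ for at most $M$ views, and
$\P\big(\Delta\in Z\setminus\bigcup_{v\in V_Z}G_v\big)\le\beta p$;
\item[(V3)] $\beta^2p^2D\ge100(M+\log|G|)$.
\end{enumerate}
\end{definition}

Put $n=\lceil D\log D\rceil$ and $\tau^2=pD/12$. Given sets $W_v\subseteq[n]$,
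let $\Pi_v$ be the coordinate projection onto $W_v$. For $U\subseteq V$, let
$\Pi_U$ be the coordinate projection onto $\bigcup_{v\in U}W_v$.

\begin{lemma}[Embedding]\label{lem:embed}
For every view system there are sets $W_v\subseteq[n]$ and unit vectors
$\psi_f\in\{\pm n^{-1/2}\}^n$, $f\in G$, such that:
\begin{enumerate}
\item[(i)] $\Pi_v\psi_f$ depends on $f$ only through the coset $f+G_v$;
\item[(ii)] for each $f$ and uniformly random $v\in V$, the vector
$\tau p^{-1}\Pi_v\psi_f$ has mean $\tau\psi_f$ and covariance at most $I$;
\item[(iii)] $|W_v|\le2pn$, and $|W_v\cap W_{v'}|\le2\beta pn$ for $v\ne v'$;
\item[(iv)] for $f\ne f'$ and $U\subseteq V$ with $|U|\le2M$,
\[
|\ip{\psi_f}{(I-\Pi_U)\psi_{f'}}|\le3\beta p+2p\,\#\{v\notin U:f-f'\in G_v\}.
\]
\end{enumerate}
In particular, $|\ip{\psi_f}{\psi_{f'}}|\le5Mp$ for $f\ne f'$.
\end{lemma}

\subsection{Decoding under Arbitrary Noise}

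Fix such an embedding and a number $\gamma\in(0,1]$ with
\begin{equation}\label{eq:gamma}
\gamma^2\ge2\cdot10^4\,M^2\beta\log D .
\end{equation}

\begin{lemma}[Decoding]\label{lem:decode}
To each $x\in\R^n$ one can assign a list $\mathcal L(x)$ of at most $D^2$ pairs
$(v,\text{coset of }G_v)$ with the following property. If $\|x\|^2\le20n$ and
$\ip{x}{\psi_f}\ge\gamma\tau$, then at least one of the following holds:
\begin{enumerate}
\item[(A)] $(v,f+G_v)\in\mathcal L(x)$ for $M+1$ distinct views $v$;
\item[(B)] $(v,f+G_v)\in\mathcal L(x)$ for a view $v$ with
$\ip{x}{\Pi_v\psi_f}\ge\gamma\tau/(4M)$.
\end{enumerate}
\end{lemma}

The covariance bound makes the inequality in (B) very unlikely for any fixed $v$.
Independent observations therefore disclose different views. There are only $M$
colors, so two of these views soon have the same color.

\begin{lemma}[Forced Collisions]\label{lem:collide}
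Let $P$ have covariance at most $I$ and mean $\mu$, with
$\|\mu\|_\infty\le\tau/\sqrt n$ and $\ip{\mu}{\psi_f}\ge2\gamma\tau$. Let $t\ge1$
be an integer, and draw $t\lceil10\sqrt M\rceil$ independent observations from
$P$. With probability at least $1-2^{-t}$, the union of their lists contains
$(v,f+G_v)$ and $(v',f+G_{v'})$ for two distinct views $v,v'$ of the same color.
\end{lemma}

\section{Examples of View Systems}\label{sec:examples}

We need systems in which two views of one color determine the quantity of
interest, while views of different colors do not.

\subsection{Tensors}

Let $G=(\F_2^w)^{\otimes M}$. The views are the pairs $(a,u)$ with $a\in[M]$ and
$u\in\F_2^w\setminus\{0\}$, so that $D=M(2^w-1)$. The view $(a,u)$ has color $a$,
and $G_{(a,u)}$ is the set of tensors that have $u$ as a factor in position $a$.

For the probe, fix $1\le r<w$ and take independent uniformly random linear
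surjections $A_1,\dots,A_M:\F_2^w\to\F_2^r$. Set
$Z=\ker(A_1\otimes\dots\otimes A_M)$ and $V_Z=\{(a,u):A_au=0\}$.

\begin{lemma}\label{lem:tensor}
Conditions (V1) and (V2) hold with $p\in[2^{-r-1},2^{-r}]$ and $\beta=4M^2p$. The
subgroups of two distinct views of one color meet only in $0$. The subgroups of
views with pairwise distinct colors have a common nonzero element.
\end{lemma}

\subsection{Polynomials}\label{sec:poly}

Let $q\ge20M^7$ be prime and let $w\ge5$. Let $G$ be any additive group of tuples
of forms of degree $M$ in $w$ variables over $\F_q$. The views are the nonzero
linear forms $\ell$, up to scalars, so that $D=(q^w-1)/(q-1)$. The subgroup
$G_\ell$ consists of the elements of $G$ whose components are all divisible by
$\ell$.

For the probe, take a uniformly random $4$-dimensional subspace
$S\subset\F_q^w$. Let $Z$ be the set of elements of $G$ that vanish on $S$, and
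let $V_Z$ be the set of views that vanish on $S$.

\begin{lemma}\label{lem:poly}
Conditions (V1) and (V2) hold with
$p=(q^{w-4}-1)/(q^w-1)\in[q^{-4}/2,q^{-4}]$ and $\beta=1/q$.
\end{lemma}

Here the number of variables can be constant, which keeps the dimension
polynomial. Two views no longer determine $f$. However, $G$ can be chosen so that
two views of one color determine a linear function of $f$.

\begin{lemma}\label{lem:secret}
Let $G'$ be a finite-dimensional vector space over $\F_q$. There are a group $G$
as above, with at most $(q+1)^2\dim G'$ components, a homomorphism $s:G\to G'$,
and a coloring of the views by $[M]$, with the following properties. Call $\ell$
degenerate if its coefficients of $x_1$ and $x_2$ both vanish.
\begin{enumerate}
\item[(i)] If $\ell\ne\ell'$ have the same color, then
$s(G_\ell\cap G_{\ell'})=\{0\}$.
\item[(ii)] If $\ell_1,\dots,\ell_j$ are nondegenerate and have distinct colors,
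and $j\le M-1$, then $s(\bigcap_iG_{\ell_i})=G'$.
\item[(iii)] A uniformly random view is degenerate with probability at most
$1/M$. It is nondegenerate and of a given color with probability at most $2/M$.
\end{enumerate}
\end{lemma}

\section{Upper Bounds for Every Star-Shaped Set}\label{sec:upper}

\begin{theorem}[Cost of Contamination]\label{thm:upper}
Let $K\subseteq\R^n$ be star-shaped, bounded or not, and let $m\ge1$.
\begin{enumerate}
\item[(a)] If $0\le\varepsilon\le c$ and $N\ge Cm$, then
$\Mo(N,\varepsilon)\lesssim\Mm(m)+\varepsilon\sigma^2$.
\item[(b)] If $k\ge1$ and $N\ge C(m\sqrt k+k)$, then
$\Mm(N,k)\lesssim\Mm(m)+\sigma^2k/N$.
\item[(c)] If $k\ge1$ and $\Mm(m)<\sigma^2$, the bound in (b) already holds for
$N\ge C(m+k)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:star}, the sample size in (b) is optimal up to a constant for
$1\le k\le m^2$. Part (c) shows that adaptivity can matter only when the clean
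error is at least $\sigma$. The entropy condition of \cite{ppn} keeps the clean
error within a constant multiple of $\sigma$, which is why the effect is absent
from \eqref{eq:ppn}.

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:star} and \ref{thm:upper} determine, up to constants, the
worst-case cost of contamination over all star-shaped sets. They compare the
contaminated rates with the clean rate, and do not give a geometric formula for
the clean rate below the entropy threshold. Such a formula remains to be found.
Our sets come from the probabilistic method, the exponent $401$ is not optimized,
and the estimators are not computationally efficient.

It would be interesting to know whether a convex set can exhibit the quadratic
gap in polynomial dimension. The noise in our lower bounds is asymmetric and
depends on the mean, so the lower bounds do not cover the symmetric and
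known-noise models of \cite{ppn}.

\appendix

\section{Proof for the Framework}

By (V3), $D\ge100M$. Hence $n\le2D\log D$, and so
\begin{equation}\label{eq:pn}
\tau^2\le n,\qquad pn\le24\tau^2\log D .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Draw independent probes $(Z_j,V_j)$, $j\in[n]$, and put $W_v=\{j:v\in V_j\}$. For
each $j$, give every coset of $Z_j$ an independent uniform sign. Let $\psi_f(j)$
be $n^{-1/2}$ times the sign of $f+Z_j$. Property (i) holds because
$G_v\subseteq Z_j$ for $j\in W_v$. We show that each of the three events used
below fails with probability less than $1/10$.

\emph{Property (ii).} Each $j$ lies in exactly $pD$ of the sets $W_v$, which
gives the mean. Let $b_j=(\mathbf 1\{v\in V_j\}-p)_{v\in V}$, so that
$\|b_j\|^2\le pD$. By (V1), the matrix $\E b_jb_j^\top$ has diagonal entries at
most $p$, nonpositive off-diagonal entries, and zero row sums. Its norm is
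therefore at most $2p$.

We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp} in the following form.
A sum of independent positive semidefinite $D\times D$ matrices, each of norm at
most $a$, has norm at least $y$ with probability at most $D2^{-y/a}$, provided
$y$ is at least $2e$ times the norm of its expectation. It gives
$\|\sum_jb_jb_j^\top\|\le12pn$, except with probability $D2^{-12n/D}<1/10$. On
this event, for every $f$ and every unit vector $\theta$,
\[
\operatorname{Var}_v\ip{\theta}{\tau p^{-1}\Pi_v\psi_f}
=\frac{\tau^2}{Dp^2}\Big\|\sum_j\theta_j\psi_f(j)b_j\Big\|^2
\le\frac{\tau^2}{Dp^2}\cdot\frac{12pn}{n}=1 .
\]

\emph{Property (iii).} Call $j$ \emph{accidental} for $\Delta\ne0$ if
$\Delta\in Z_j\setminus\bigcup_{v\in V_j}G_v$. The numbers $|W_v|$ and
$|W_v\cap W_{v'}|$, and the number of accidental indices for $\Delta$, are
binomial with means at most $pn$, $\beta pn$ and $\beta pn$. By Hoeffding's
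inequality and (V3), the probability that any of them exceeds its mean by
$\beta pn$ is at most $(D^2+|G|)e^{-2\beta^2p^2n}<1/10$.

\emph{Property (iv).} Condition on the probes. The inner product is the sum of
$\psi_f(j)\psi_{f'}(j)$ over $j\notin\bigcup_{v\in U}W_v$. The terms with
$f-f'\notin Z_j$ are independent uniform signs divided by $n$. Their sum is at
most $\beta p$ in absolute value for all $f,f',U$, except with probability
$2|G|^2(D+1)^{2M}e^{-\beta^2p^2n/2}<1/10$. Each remaining term equals $1/n$. Its
index is either accidental for $f-f'$, or lies in $W_v$ for some $v\notin U$ with
$f-f'\in G_v$. The counts in the previous paragraph now give (iv).

The final claim is the case $U=\varnothing$, combined with (V2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
If $\|x\|^2>20n$, the list is empty. Otherwise we build it greedily. Initially
the \emph{active} elements are the $f$ with $\ip{x}{\psi_f}\ge\gamma\tau$, and
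each has $U_f=\varnothing$. In each round we add one pair $(v,g+G_v)$ to the
list, and add $v$ to $U_f$ for every active $f\in g+G_v$. An element becomes
permanently inactive once $|U_f|=M+1$ or
$\ip{x}{(I-\Pi_{U_f})\psi_f}<\gamma\tau/2$.

\emph{Each round can make progress.} Put $\alpha=\gamma^2/(2000\log D)$, so that
$\alpha\ge10M^2\beta$. Let $A\ne\varnothing$ be the active set. We claim that
some pair enlarges $U_f$ for at least $\alpha|A|/(6D)$ elements $f\in A$.

If $|A|<3/(\alpha p)$, it suffices to enlarge one set $U_f$, because $pD\ge1$.
This is possible since $D>M$. Suppose now that $|A|\ge3/(\alpha p)$, and let $y$
be the average of $(I-\Pi_{U_f})\psi_f$ over $A$. Then
$\ip{x}{y}\ge\gamma\tau/2$, so \eqref{eq:pn} gives
$\|y\|^2\ge\gamma^2\tau^2/(80n)\ge\alpha p$. Let $f,f'$ be independent and
uniform on $A$. Lemma~\ref{lem:embed}(iv), applied with $U=U_f\cup U_{f'}$,
yields
\[
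\alpha p\le\|y\|^2\le\frac1{|A|}+3\beta p
+2p\sum_{v}\P(v\notin U_f,\ f-f'\in G_v).
\]
Each of the first two terms on the right is at most $\alpha p/3$. So one of the
probabilities is at least $\alpha/(6D)$. Fixing this $v$ and a suitable value of
$f'$ proves the claim.

\emph{The list is short.} Use such a pair in every round. The integer
$\Phi=\sum_{f\in A}(M+1-|U_f|)$ lies between $|A|$ and $(M+1)|A|$. Each round
reduces it by a fraction at least $\alpha/(6D(M+1))$. Hence no element is active
after at most
\[
1+6D\cdot\frac{M+1}{\alpha}\cdot\log\big((M+1)|G|\big)
\le1+6D\cdot\frac1{5\beta}\cdot\frac{\beta D}{100}\le D^2
\]
rounds, where we used (V3).

\emph{The alternatives.} Let $f$ be initially active, and let $U$ be its final
set. If $|U|=M+1$, then (A) holds. Otherwise $|U|\le M$ and
$\ip{x}{\Pi_U\psi_f}>\gamma\tau/2$. Since $(i-1)^2\le i(i-1)$ for integers
$i\ge1$,
\[
\Big\|\Big(\sum_{v\in U}\Pi_v-\Pi_U\Big)\psi_f\Big\|^2
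\le\frac1n\sum_{\substack{v,v'\in U\\v\ne v'}}|W_v\cap W_{v'}|\le2M^2\beta p .
\]
By \eqref{eq:pn} and \eqref{eq:gamma}, the inner product of this vector with $x$
has square at most $40M^2\beta pn\le\gamma^2\tau^2/16$. Therefore
$\sum_{v\in U}\ip{x}{\Pi_v\psi_f}\ge\gamma\tau/4$, and (B) holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collide}]
By independence it suffices to treat $t=1$. Call an observation $X$ \emph{good}
if $\|X\|^2\le20n$ and $\ip{X}{\psi_f}\ge\gamma\tau$. We have
$\E\|X\|^2\le n+\tau^2\le2n$. Also $\gamma^2\tau^2\ge10$, by \eqref{eq:gamma} and
(V3). By the inequalities of Markov and Chebyshev, $X$ is good with probability
at least $0.8$.

Give a good observation the label $\star$ if (A) holds. Otherwise let $v(X)$ be
the first view satisfying (B), and use its color as the label. For a fixed $v$,
the variable $\ip{X}{\Pi_v\psi_f}$ has mean at most $2p\tau\le\gamma\tau/(8M)$
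and variance at most $2p$. So
\begin{equation}\label{eq:spread}
\P(v(X)=v)\le\frac{128M^2p}{\gamma^2\tau^2}=\frac{1536M^2}{\gamma^2D}
\le\frac1{10\beta D}\le\frac{10^{-7}}{M}.
\end{equation}
The last step uses $\beta D\ge100M/\beta$ and $\beta\le1/(2\cdot10^4)$.

By Markov's inequality, with probability at least $0.6$ the number $j$ of good
observations is at least $5\sqrt M$. Given which observations are good, their
labels are i.i.d.\ on a set of size $M+1$. By Maclaurin's inequality, the
probability that they are all distinct is largest for the uniform law. It is thus
at most $\exp(-j(j-1)/(2M+2))\le e^{-5}$. By \eqref{eq:spread}, the probability
that two observations have the same $v(X)$ is at most $10^{-4}$.

So with probability at least $1/2$, either some label is $\star$ or two distinct
views $v(X)$ have the same color. In the first case, two of the $M+1$ views in
(A) have the same color.
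\end{proof}

\section{Proof for the Examples}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
The kernel of $A_a$ is a uniformly random subspace of codimension $r$. It
contains a given nonzero vector with probability $p=(2^{w-r}-1)/(2^w-1)$, and two
given distinct nonzero vectors with probability at most $p^2$. Together with the
independence of the $A_a$, this gives (V1).

Flatten a tensor into a matrix whose rows are indexed by position $a$. The tensor
lies in $G_{(a,u)}$ exactly when the column space is contained in $\{0,u\}$. So
two views of one color meet only in $0$, and a nonzero tensor lies in at most $M$
of the subgroups. Views of distinct colors share a tensor
$u_1\otimes\dots\otimes u_M\ne0$.

It remains to bound the probability in (V2). Apply the maps $A_a$ one at a time.
A step kills a nonzero tensor only if $A_a$ annihilates its column space in
position $a$. Hence any given collection of the maps kills a fixed nonzero tensor
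with probability at most $Mp$.

Write $\Delta=(\bigotimes_{a\in I}u_a)\otimes\Delta'$, where $\Delta'$ has rank
at least $2$ in each remaining position. On the event in (V2), $A_au_a\ne0$ for
all $a\in I$. So $\Delta'$ is killed, say at step $a\notin I$. Choose two
linearly independent rows of $\Delta'$ in position $a$. Just before step $a$, the
rank is still at least $2$, unless one of their three nonzero combinations has
been killed. That has probability at most $3Mp$. Step $a$ kills a tensor of rank
at least $2$ with probability at most $p^2$, and one of rank $1$ with probability
$p$. The total is at most $M(p^2+3Mp^2)\le4M^2p^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The linear forms vanishing on $S$ make up a uniformly random subspace of
dimension $w-4$, which gives (V1). A nonzero form of degree $M$ has at most $M$
linear factors, which gives the first part of (V2).

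For the second part we use a consequence of B\'ezout's inequality
\cite[Section 2]{cm}: two nonzero coprime polynomials of degree at most $M$ have
at most $M^2q^{w-2}$ common zeros in $\F_q^w$.

Fix $\Delta\ne0$ and a nonzero component $\Delta_1$. Since $M<q$, a form that
vanishes on the points of $S$ restricts to the zero polynomial on $S$. So on the
event in (V2), some irreducible factor $g$ of $\Delta_1$ vanishes on $S$, and $g$
is not a linear factor common to all components of $\Delta$. There are at most
$M$ choices of $g$. Fix one, and let $S$ for the moment be the span of
independent uniform vectors $y_1,\dots,y_4$.

If $g$ is linear, some component $\Delta_2$ is coprime to $g$. All four $y_i$ are
common zeros of $g$ and $\Delta_2$ with probability at most $(M/q)^8$.

If $g$ is not linear, let $T=\{y:g(\cdot+y)=g\}$. This is an additive subgroup,
hence a subspace because $q$ is prime. Its codimension is at least $2$: otherwise
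$g$ would be a multiple of a power of one linear form, contradicting
irreducibility. For $y\notin T$, the polynomial $g(\cdot+y)$ differs from $g$ but
has the same top-degree part. It is therefore coprime to $g$.

Suppose that $g$ vanishes on $S$. Either all $y_i$ lie in $T$, or there is a
first $y_j\notin T$. In the latter case, the earlier vectors lie in $T$, and the
later ones are common zeros of $g$ and $g(\cdot+y_j)$. Each of these five
possibilities has probability at most $(M/q)^6$.

The vectors $y_i$ are linearly independent with probability at least $1/2$, and
on that event their span is uniform. So the probability in (V2) is at most
$10M^7/q^6\le q^{-5}/2\le\beta p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secret}]
For a form $h$, let $\bar h=h(x_1,x_2,0,\dots,0)$. Up to scalars there are $q+1$
nonzero linear forms in $x_1,x_2$. Divide them into $M$ colors as evenly as
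possible. To each view $\ell$ assign one of them, $\lambda(\ell)$, that divides
$\bar\ell$; the choice is arbitrary if $\bar\ell=0$. Give $\ell$ the color of
$\lambda(\ell)$. A uniform view is degenerate with probability at most $q^{-2}$,
and otherwise $\lambda(\ell)$ is uniform. This gives (iii).

Let $\mathcal B$ be the space of forms of degree $M$ in $x_1,x_2$, and let
$[h]\subseteq\mathcal B$ denote the multiples of $h$. Consider the pairs
$e=(\lambda,\lambda')$ of the same color, allowing $\lambda=\lambda'$. The space
$[\lambda\lambda']$ has codimension $2$, so it lies in $q+1\ge3$ hyperplanes.
Choose a linear functional $\phi_e$ on $\mathcal B$ whose kernel is one of these
hyperplanes, other than $[\lambda]$ and $[\lambda']$.

Identify $G'$ with $\F_q^b$. Let $G$ consist of the tuples $(f_{e,i})$,
$i\in[b]$, for which $\phi_e(\bar f_{e,i})$ does not depend on $e$. Let $s(f)_i$
be this common value.

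For (i), let $\Delta\in G_\ell\cap G_{\ell'}$ and
$e=(\lambda(\ell),\lambda(\ell'))$. The product $\ell\ell'$ divides
$\Delta_{e,i}$. Hence $\bar\Delta_{e,i}\in[\lambda(\ell)\lambda(\ell')]$, and
$s(\Delta)_i=0$.

For (ii), let $h=\ell_1\cdots\ell_j$ and fix $e=(\lambda,\lambda')$. The colors
of the $\ell_i$ are distinct, so $\lambda\lambda'$ does not divide $\bar h$. By
Sylvester's resultant theorem, coprime binary forms of degrees $a$ and $a'$
generate all forms of degree at least $a+a'-1$. Since $j\le M-1$, it follows that
\[
[\bar h]+[\lambda\lambda']=[\gcd(\bar h,\lambda\lambda')].
\]
The right side contains $[\lambda]$ or $[\lambda']$, so $\phi_e$ does not vanish
on $[\bar h]$. Choose a binary form $g_e$ of degree $M-j$ with
$\phi_e(\bar hg_e)=1$. For any $z\in G'$, the tuple $\Delta_{e,i}=z_ihg_e$ lies
in $G_{\ell_1}\cap\dots\cap G_{\ell_j}$ and has $s(\Delta)=z$.
\end{proof}

\section{Proof for the Upper Bounds}

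\begin{lemma}[Selection]\label{lem:select}
Let $Y_1,\dots,Y_J$ be independent with mean $\mu$ and covariance at most
$\rho^2I$, and let at most $J/4$ of them be replaced arbitrarily. Let $\Lambda$
be a fixed countable set, $\nu^*\in\Lambda$, and $j_0\ge16$ an integer. Suppose
that $|\Lambda\cap B(\nu^*,2^j\rho)|\le2^{jJ/8}$ for all integers $j>j_0$. Then
an estimator that uses only $\Lambda$, $\rho$ and the data satisfies
\[
\|\hat\nu-\mu\|\le5\|\nu^*-\mu\|+2^{j_0+1}\rho
\]
with probability at least $1-2^{-J}$.
\end{lemma}

\begin{proof}
Say that $\nu'$ beats $\nu$ if at least half of the data points are at least as
close to $\nu'$ as to $\nu$. Put
$T(\nu)=\sup\{\|\nu-\nu'\|:\nu'\in\Lambda\text{ beats }\nu\}$. Let $\hat\nu$ be
the first point of $\Lambda$ with $T(\hat\nu)\le\inf T+\rho$. Of any two points,
one beats the other. Hence $\|\hat\nu-\nu^*\|\le T(\nu^*)+\rho$.

Suppose that $\nu$ beats $\nu^*$ and that
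$r:=\|\nu-\nu^*\|>\max(4\|\nu^*-\mu\|,2^{j_0}\rho)$. Then at least $J/4$ of the
original points satisfy $\ip{Y_i-\mu}{(\nu-\nu^*)/r}\ge r/4$. For fixed $\nu$,
Chebyshev's inequality bounds the probability of this by
$2^J(4\rho/r)^{J/2}=(16\rho/r)^{J/2}$. Summing over the shells
$2^j\rho<r\le2^{j+1}\rho$, the probability that such a $\nu$ exists is at most
\[
\sum_{j\ge16}2^{(j+1)J/8}\,2^{(4-j)J/2}\le2^{-J}.\qedhere
\]
\end{proof}

\begin{lemma}[From Confidence to Robustness]\label{lem:robust}
Let $k\ge1$ and $N'\ge4k$. Suppose that an estimator $g$ based on $N'$ clean
observations has $\P(\|g-\mu\|>\delta)\le16^{-k}/100$ on $\mathcal P(K,\sigma)$.
Then some estimator based on $2N'$ observations has, with probability at least
$0.97$, error at most $3\delta$ under every replacement of at most $k$ of them.
\end{lemma}

\begin{proof}
For each $N'$-subset $S\subset[2N']$, run $g$ on the observations indexed by $S$.
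A uniformly random $S$ avoids $2k$ given indices with probability at least
$((N'-2k)/(2N'))^{2k}\ge16^{-k}$.

Call a family $\mathcal S$ of $N'$-subsets \emph{admissible} if, for some set $I$
of at most $k$ indices,
\[
\P_S(S\cap I=\varnothing,\ S\notin\mathcal S)\le16^{-k}/3 .
\]
Any two admissible families intersect. Choose an admissible family whose outputs
have the smallest diameter, and return one of those outputs.

By Markov's inequality, with probability at least $0.97$, at most a fraction
$16^{-k}/3$ of all subsets give error greater than $\delta$ on the clean data. On
this event, the subsets that avoid the replaced indices and give error at most
$\delta$ form an admissible family. Its outputs have diameter at most $2\delta$.
The chosen family therefore has diameter at most $2\delta$ and contains an output
within $\delta$ of $\mu$.
\end{proof}

Now fix $\delta$ with $\delta^2>\Mm(m)$. By rescaling, some estimator based on
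$m$ observations has error at most $3\delta$ with probability at least $0.9$ on
$\mathcal P(K,3\sigma)$. We make it deterministic and symmetric. Given the data,
consider the law of its output under its own randomization and a random ordering
of the observations. Let $F$ be the first rational point whose ball of radius
$6\delta$ has mass greater than $1/2$, or $0$ if there is none. By Markov's
inequality, $B(\mu,3\delta)$ has mass greater than $1/2$ with probability at
least $0.8$. Hence
\begin{equation}\label{eq:F}
\P(\|F-\mu\|\le9\delta)\ge0.8\quad\text{on }\mathcal P(K,3\sigma).
\end{equation}
Call an $m$-subset of a sample \emph{accurate} if $F$, applied to it, is within
$9\delta$ of $\mu$.

\begin{lemma}[Accurate Subsets]\label{lem:list}
Let $P\in\mathcal P(K,\sigma)$ have mean $\mu$, and let
$\tilde P=P*\mathcal N(0,\sigma^2I)$.
\begin{enumerate}
\item[(i)] If $\TV(Q,\tilde P)\le1/50$, then $20m$ independent draws from $Q$
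contain an accurate subset with probability at least $0.66$.
\item[(ii)] If $J\ge40m$, then $J$ independent draws from $\tilde P$ contain an
accurate subset with probability at least $1-\exp(-c\min(J^2/m^2,J))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We find a component of $Q$ whose mean is exactly $\mu$. Let $h$ be the
density of $Q\wedge\tilde P$ with respect to $\tilde P$. Then $0\le h\le1$ and
$\int(1-h)\,d\tilde P\le1/50$. Write $y=x-\mu$. For every unit vector $\theta$,
the inequalities of Cauchy--Schwarz and Jensen give
\[
\int|\ip{\theta}{y}|(1-h)\,d\tilde P\le0.2\sigma,\qquad
\int|\ip{\theta}{y}|\,d\tilde P\ge\sigma\sqrt{2/\pi}>0.79\sigma .
\]
The first bound shows that $z=\int yh\,d\tilde P$ has norm at most $0.2\sigma$.
The convex set $\{\int ygh\,d\tilde P:|g|\le1/2\}$ has support function
$\frac12\int|\ip{\theta}{y}|h\,d\tilde P>0.29\sigma$. So it contains $-z$.

For the corresponding $g$, put $h'=\frac23(1+g)h$. Then $h/3\le h'\le h$,
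$\int yh'\,d\tilde P=0$, and $\int h'\,d\tilde P\ge0.3$. The normalized law
$Q'\propto h'\tilde P$ has mean $\mu$ and covariance at most
$(2/0.3)\sigma^2I$. Thus $Q'\in\mathcal P(K,3\sigma)$ and $Q\ge0.3Q'$.

Regard $Q$ as a mixture that gives weight $0.3$ to $Q'$. By Chebyshev's
inequality, at least $m$ of the $20m$ draws come from $Q'$ with probability at
least $0.83$. Now apply \eqref{eq:F} to the first $m$ of these.

(ii) Let $e^{-\kappa}>0$ be the probability that there is no accurate subset, and
condition on this event. The conditional law of $X_1,\dots,X_J$ is exchangeable,
because $F$ is symmetric. Under it, let $Q_t$ be the law of $X_{t+1}$ given
$X_1,\dots,X_t$, and put $a_t=\E\,\KL(Q_t\|\tilde P)$. The chain rule gives
$\sum_{t<J}a_t=\kappa$. By exchangeability and convexity, $a_t$ is nondecreasing.
Hence $a_t\le2\kappa/J$ for $t\le J/2$.

Put $b=20m$. The interval $[0,J/2]$ contains at least $J/(4b)$ consecutive
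intervals of length $b$. So some $t\le J/2-b$ has $a_{t+b}-a_t\le8b\kappa/J^2$.
Let $R_t$ be the law of $(X_{t+1},\dots,X_{t+b})$ given $X_1,\dots,X_t$. All its
marginals equal $Q_t$, so
\[
\E\,\KL(R_t\|Q_t^{\otimes b})=\sum_{i<b}(a_{t+i}-a_t)\le8b^2\kappa/J^2 .
\]
Under $R_t$ there is almost surely no accurate subset. By (i), we therefore have
$\TV(R_t,Q_t^{\otimes b})\ge0.66$ whenever $\TV(Q_t,\tilde P)\le1/50$. The
inequalities of Pinsker and Markov give
\[
\frac{2b\sqrt\kappa}{J}\ge\E\,\TV(R_t,Q_t^{\otimes b})
\ge0.66\Big(1-50\sqrt{\kappa/J}\Big).
\]
Thus either $\kappa\ge10^{-4}J$ or $\kappa\gtrsim J^2/m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We prove the bounds with $\delta^2$ in place of $\Mm(m)$, and then let $\delta^2$
decrease to $\Mm(m)$.

\emph{Case 1: $\delta>\sigma$.} Take two disjoint batches of $J$ observations.
Add independent $\mathcal N(0,\sigma^2I)$ noise to the first, and let $\Lambda$
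be the set of values of $F$ on its $m$-subsets. Then $|\Lambda|\le2^J$. Apply
Lemma~\ref{lem:select} to the second batch, with $\rho=\sigma$ and $j_0=16$. If
an accurate subset exists and the selection succeeds, the error is at most
$45\delta+2^{17}\sigma\lesssim\delta$.

For (a), let $J=100m$ and $\varepsilon\le1/50$. Smoothing does not increase total
variation distance. By Lemma~\ref{lem:list}(i), an accurate subset exists except
with probability $0.34^5$. Couple the second batch with a clean one. More than
$J/4$ points differ with probability at most $4\varepsilon$. The total failure
probability is at most $0.34^5+0.08+2^{-J}<0.1$.

For (b), let $J\ge C(m\sqrt k+k)$. By Lemma~\ref{lem:list}(ii), the failure
probability on clean data is at most $16^{-k}/100$. Apply
Lemma~\ref{lem:robust} with $N'=2J$.

\emph{Case 2: $\delta\le\sigma$.} Let $r\ge2\delta$, and let
$T\subseteq K\cap B(x,2r)$ have pairwise distances greater than $r$. Rescale by
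$u=r/(2\delta)$. Then $m$ observations from $\mathcal N(\theta,u^2\sigma^2I)$
identify any $\theta\in T$ with probability at least $0.9$. Fano's inequality
gives
\[
0.9\log|T|\le\log2+\frac{m(2r)^2}{2u^2\sigma^2}
=\log2+\frac{8m\delta^2}{\sigma^2}.
\]
So $K\cap B(x,2r)$ can be covered by at most $2^H$ balls of radius $r$, where
$H=2+13m\delta^2/\sigma^2$.

Let $k\ge1$, $N\ge C(m+k)$, $N'=\lfloor N/2\rfloor$ and
$J=\lceil8(k+H)\rceil\le N'$. From $N'$ observations, form $J$ averages of
$b=\lfloor N'/J\rfloor$ observations each. Put
$\rho=\max(2\delta,\sigma/\sqrt b)$, so that
$\rho^2\lesssim\delta^2+\sigma^2k/N$. Let $\Lambda$ be a maximal subset of $K$
with pairwise distances greater than $2\rho$. Iterating the covering bound gives
\[
|\Lambda\cap B(x,2^j\rho)|\le2^{jH}\le2^{jJ/8}.
\]
On clean data, Lemma~\ref{lem:select} gives error $O(\rho)$ except with
probability $2^{-J}\le16^{-k}/100$. Lemma~\ref{lem:robust} now proves (b) in this
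case, and also (c).

For (a), use the same estimator with $k=\max(1,\lceil20\varepsilon N\rceil)$.
Under a coupling with clean data, more than $k$ points differ with probability at
most $0.05$. Hence $\Mo(N,\varepsilon)\lesssim\delta^2+\varepsilon\sigma^2+\sigma^2/N$.
Trivially, also $\Mo(N,\varepsilon)\le d^2$.

Finally, $K$ contains a segment of length $\min(d/3,\sigma/\sqrt m)$. The
Gaussian samples of size $m$ centered at its endpoints have total variation
distance at most $1/2$. So $\Mm(m)\gtrsim d^2\wedge(\sigma^2/m)$, which absorbs
the extra term.
\end{proof}

\section{Proof for the Lower Bounds}

By scaling we may take $\sigma=1$. Put $M=m^2$ and $\gamma=1/M$, and let $m$ be
large.

\begin{proof}[Proof of Theorem~\ref{thm:star}]
\emph{The set.} Choose a prime $q\in[M^{10},2M^{10}]$. Let $G'$ be the space of
forms of degree $M$ in $21$ variables. Let $G$, $s$ and the coloring be given by
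Lemma~\ref{lem:secret} with $w=20$. Both groups carry the views and probes of
Section~\ref{sec:poly}. We mark the objects attached to $G'$ with a prime, and
color its views arbitrarily.

We have $D\ge q^{19}$, $q^{20}\le D'\le2q^{20}$, and
\[
\log|G'|\le\log|G|\le(q+1)^2(M+1)^{39}\log q\lesssim q^6 .
\]
For both systems the left side of (V3) is at least $q^9/4$. So by
Lemma~\ref{lem:poly} both are view systems. The first satisfies
\eqref{eq:gamma}, since $\beta=1/q\le M^{-10}$. Embed both by
Lemma~\ref{lem:embed}, and define
\[
\mu_f=(\tau\psi_f,\ \tau'\psi'_{s(f)}),\qquad
K=\{t\mu_f:\ f\in G,\ 0\le t\le1\}.
\]
This set is compact and star-shaped. Its ambient dimension is
$O(q^{20}\log q)\le m^{401}$. Moreover $\tau'^2\ge q\tau^2$, and
$m^2\le\tau'\le d\le3\tau'$.

\emph{Parts (a) and (c).} Let $P\in\mathcal P(K,1)$ have mean $\mu=t\mu_f$. Take
$50m$ clean observations, and compute the lists of Lemma~\ref{lem:decode} from
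their first blocks. Consider two listed cosets that intersect and belong to
distinct views of one color. By Lemma~\ref{lem:secret}(i), $s$ is constant on
their intersection. Let $\mathcal S$ be the set of values obtained in this way,
so that $|\mathcal S|\le D^6$. Put
\[
\Lambda=\{0\}\cup\{(0,\ i\gamma\tau'\psi'_z):\ z\in\mathcal S,\ i\in[M]\}.
\]
Then $|\Lambda|\le2^m$, because $D$ is polynomial in $m$.

If $t<2\gamma$, then $\|\mu\|\lesssim\gamma\tau'$. If $t\ge2\gamma$, then
Lemma~\ref{lem:collide} shows that $s(f)\in\mathcal S$ with probability at least
$31/32$. In that event, $\Lambda$ has a point within $\tau+\gamma\tau'$ of $\mu$.
In both cases the distance from $\mu$ to $\Lambda$ is $O(d/M)$.

Apply Lemma~\ref{lem:select} to $m$ further observations, with $\rho=1$ and
$j_0=16$. This gives $\Mm(51m)\lesssim d^2/m^4$. Parts (a) and (c) follow from
Theorem~\ref{thm:upper}, since $1\le d^2/m^4$ and $k\le m\sqrt k$.

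\emph{Part (b).} Let $P_f$ be the law of
\[
\big(\tau p^{-1}\Pi_\ell\psi_f,\ \ \tau'p'^{-1}\Pi'_{\ell'}\psi'_{s(f)}\big),
\]
where $\ell$ and $\ell'$ are independent uniform views of the two systems. By
Lemma~\ref{lem:embed}(ii) and the independence of the blocks, $P_f$ has mean
$\mu_f$ and covariance at most $I$. Draw $f$ uniformly from $G$, and then $N$
observations from $P_f$, with views $(\ell_i,\ell_i')$. Note that
$N\le M/5\le M-1$.

We may assume that the adversary knows the views, since it can draw them from
their conditional law given $f$ and the data. It scans the sample in order, and
marks observation $i$ if $\ell_i$ is degenerate or has the color of an earlier
unmarked view. If there are at most $k$ marks, it replaces the marked
observations by $0$. Otherwise it does nothing. By Lemma~\ref{lem:secret}(iii),
the expected number of marks is at most
\[
\sum_{i=0}^{N-1}\frac{2i+1}{M}=\frac{N^2}{M}\le\frac k{25}.
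\]
So with probability at least $24/25$ all marked observations are replaced.

Condition on views for which this happens. The views are independent of $f$, so
$f$ is still uniform. The form $z=x_1^{M-N}\ell_1'\cdots\ell_N'$ is nonzero and
lies in every $G'_{\ell_i'}$. By Lemma~\ref{lem:secret}(ii), some $\Delta\in G$
has $s(\Delta)=z$ and lies in $G_{\ell_i}$ for every unmarked $i$. By
Lemma~\ref{lem:embed}(i), $f$ and $f+\Delta$ produce the same contaminated data.
On the other hand,
\[
\|\mu_f-\mu_{f+\Delta}\|^2\ge2\tau'^2(1-5Mp')\ge\tau'^2 .
\]
No output is at distance less than $\tau'/2$ from both means, and $f+\Delta$ is
also uniform. Hence every estimator has error at least $\tau'/2$ with probability
at least $12/25$. This gives $\Mm(N,k)\ge\tau'^2/4\ge d^2/36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{The set.} Use Lemma~\ref{lem:tensor} with $r=\lceil10\log_2M\rceil$ and
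$w=\lceil2M\log_2M\rceil$. Then $M^{-10}/4\le p\le M^{-10}$ and
$\beta\le4M^{-8}$. Also $D\ge M^{2M}$, $\log D\lesssim M\log M$, and
$\log|G|\le w^M\le M^{3M/2}$. So (V3) and \eqref{eq:gamma} hold. Define
\[
K=\operatorname{conv}\{\pm\tau\psi_f:f\in G\}.
\]
It has diameter $d=2\tau\ge m^2$, and $\log n\lesssim m^2\log m$. For $f\ne f'$
we have $|\ip{\psi_f}{\psi_{f'}}|\le5Mp\le1/M$.

\emph{Part (a).} Write $\mu=\tau\sum_fa_f\psi_f$ with $\sum_f|a_f|\le1$. Then
$\|\mu\|_\infty\le\tau/\sqrt n$. The set $A=\{f:|a_f|\ge1/L\}$ has at most $L$
elements, and
\[
\Big\|\sum_{f\notin A}a_f\psi_f\Big\|^2\le\frac1L+\frac1M,\qquad
|\ip{\mu}{\psi_f}|\ge\tau\Big(\frac1L-\frac1M\Big)\ge2\gamma\tau
\quad(f\in A).
\]
Take $10m\lceil\log_2(20L)\rceil$ clean observations $X_i$, and compute the lists
$\mathcal L(X_i)$ and $\mathcal L(-X_i)$. Two cosets that belong to distinct
views of one color share at most one element. Let $\mathcal S$ be the set of
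elements obtained in this way, so that $|\mathcal S|\le D^6$. By
Lemma~\ref{lem:collide}, applied to $X$ or to $-X$, and a union bound,
$A\subseteq\mathcal S$ with probability at least $19/20$.

Let $\Lambda$ consist of the sums $\tau\sum b_f\psi_f$ over at most $L$ elements
of $\mathcal S$, with $b_f\in L^{-2}\mathbb Z\cap[-1,1]$. Then
$|\Lambda|\le D^{7L}$. If $A\subseteq\mathcal S$, then $\Lambda$ has a point
within $O(\tau/\sqrt L)$ of $\mu$.

Apply Lemma~\ref{lem:select} to $J=300m$ further observations, with $\rho=1$ and
$j_0=\lceil\frac14\log_2D\rceil$. Its hypothesis holds because
$2^{j_0J/8}\ge D^{9m}\ge|\Lambda|$. The error is $O(\tau/\sqrt L+D^{1/4})$, which
is $O(\tau/\sqrt L)$ since $\tau^2=pD/12$. Thus $\Mm(N)\lesssim d^2/L$ for
$N\ge Cm\log L$, and Theorem~\ref{thm:upper}(a) gives (a).

\emph{Part (b).} Draw $f$ uniformly, and let the observations be
$\tau p^{-1}\Pi_{v_i}\psi_f$ with independent uniform views $v_i$. The adversary
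marks each observation whose color has appeared before, and replaces the marked
ones by $0$ if there are at most $k$. The expected number of marks is at most
$N^2/M\le k/25$.

Suppose that all marked observations are replaced. By Lemma~\ref{lem:tensor}, the
subgroups of the unmarked views contain a common $\Delta\ne0$. Then $f$ and
$f+\Delta$ produce the same data, while their means are at least $\tau$ apart. As
in the previous proof, $\Mm(N,k)\ge\tau^2/4=d^2/16$.
\end{proof}

\end{document}
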